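# Level-and-slope models that asymptotically dominate the multivariate kernel density estimator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locally parametric density estimator of Hjort and Jones improves on the kernel estimator in a neighbourhood of the model being fitted. We ask when this neighbourhood can contain every smooth density. The setting is dimension $d\ge2$, with smooth translation invariant models whose $d+1$ parameters are determined by the local level and slope. The criterion is asymptotic integrated squared bias, with a scalar bandwidth. We show that any such model containing a continuously differentiable probability density loses to the kernel estimator at some density. Among the spherical location–scale families in this class exactly one never loses, namely the Lane–Emden polytrope of index $1+2/d$. With a safeguard against unstable fits, it has strictly smaller limiting mean integrated squared error than the kernel estimator at every density with two square integrable derivatives. A model that never loses for two non-proportional bandwidth matrices never gains for either. For the log-linear and spherical normal models, the worst ratio of integrated squared biases is exactly 4 when $d=2,3,4$, and larger when $d\ge5$.

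**Key words:** *bias reduction, kernel smoothing, Lane–Emden equation, local likelihood, lower bound, null Lagrangian, Sobolev inequality*

## 1. Introduction and summary

Suppose a sample $X_1,\dots,X_n$ is drawn from a density $f$ on $\mathbb R^d$, where $d\ge2$. Let $K$ be a bounded, even, compactly supported density with $\int zz^TK(z)\,dz=k_2I$, and put $K_h(z)=h^{-d}K(z/h)$. The kernel estimator $\tilde f(x)=n^{-1}\sum_iK_h(X_i-x)$ has leading bias $\frac12k_2h^2\Delta f(x)$.

Hjort and Jones (1996) fit a parametric model near each $x$ and report the fitted value $\hat f(x)$. When the parameters account for level and slope, the leading variance is unchanged. The bias factor becomes $\Delta f-\Delta f_0$, where $f_0$ is the member of the model tangent to $f$ at $x$. The two methods are therefore ranked by

$$R_{\rm trad}(f)=\int(\Delta f)^2\qquad\text{and}\qquad R_{\rm new}(f)=\int_{f>0}(\Delta f-\Delta f_0)^2. \tag{1.1}$$

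Hjort and Jones argue that $R_{\rm new}<R_{\rm trad}$ in a wide neighbourhood of the model, and they expect little to be lost outside it. Their Section 7 suggests that the method may be most useful in several dimensions. We determine how far these claims can be taken, by studying

$$\Lambda=\sup_f R_{\rm new}(f)/R_{\rm trad}(f). \tag{1.2}$$

A model is called *safe* if $\Lambda\le1$.

**1.1. Main results.** Section 2 defines the models considered, which are translation invariant and have $d+1$ parameters. It also ties (1.1) to the actual risk. Throughout the paper,

$$m=1+2/d.$$

Section 3 gives the obstruction. In a safe model, $\Delta f_0$ cannot depend on the slope, and every member is superharmonic where it is positive. This excludes any model containing a continuously differentiable probability density. It also implies that a model which is safe for two shapes of bandwidth matrix has exactly the kernel estimator's leading bias for both.

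Section 4 shows that one spherical location–scale family survives. It is generated by the compactly supported radial density satisfying $\Delta g=-c_dg^m$ on its support, where $c_d$ is fixed by $\int g=1$. We prove that $\pi d\le c_d<2\pi d$, and that

$$R_{\rm new}(f)\le R_{\rm trad}(f)-c_d(2\pi d-c_d)\int f^{2m} \tag{1.3}$$

for every density in the Sobolev space $H^2$. The gain can be large. At a spherical normal density, $R_{\rm new}/R_{\rm trad}<0.43$ in every dimension $d\ge2$.

Section 5 treats the log-linear and spherical normal models. For both, $\Lambda=4$ if $d\le4$ and $\Lambda>4$ if $d\ge5$. Section 6 contains the large-sample proofs and some remarks, and Section 7 concludes.

**1.2. Related work.** Local likelihood density estimation is due to Hjort and Jones (1996) and Loader (1996). Park, Kim and Jones (2002) unified the small-bandwidth theory for a class of such methods. Strähl, Ziegel and Dümbgen (2018) study multivariate local estimators of a density and its derivatives. Hjort and Glad (1995) and Naito (2004) compare related semiparametric estimators with the kernel estimator on particular classes of densities.

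The closest earlier work is Hall and Tao (2002). They showed that on the line the local log-linear estimator has larger integrated squared bias than the kernel estimator, by a factor of up to 4. We find that their ordering fails in every dimension $d\ge2$, while their constant persists exactly up to dimension four. We know of no earlier published classification of safe multivariate models.

Several of our tools are borrowed. Finding a dominating estimator by integrating a risk difference by parts is the method of Stein (1981). Oscillating test functions and null Lagrangians come from the calculus of variations; see Morrey (1952) and Ball, Currie and Olver (1981). Proving an integral inequality by adding divergences until the integrand is a sum of squares was systematised by Jüngel and Matthes (2006). Polytropes are classical models of stars (Chandrasekhar, 1939).

## 2. Local models and their risk

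**2.1. Models fitted to level and slope.** Write $\theta=(y,p)\in\Theta=(0,\infty)\times\mathbb R^d$. A *local model* is a family of continuous nonnegative functions on $\mathbb R^d$, each smooth where it is positive, with three properties:

- The family is closed under translation.
- For each $\theta\in\Theta$, exactly one member $G(\cdot,\theta)$ has value $y$ and gradient $p$ at the origin.
- The function $G(z,\theta)$ is $C^\infty$ on a neighbourhood of $\{0\}\times\Theta$.

Put $F(\theta)=\Delta_zG(0,\theta)$. Every member $g$ satisfies $\Delta g=F(g,\nabla g)$ where it is positive, and

$$R_{\rm new}(f)=\int_{f>0}\{\Delta f-F(f,\nabla f)\}^2\in[0,\infty]. \tag{2.1}$$

The linear model $(y+p\cdot z)_+$ has $F=0$. The log-linear model has $F=|p|^2/y$.

Let $\mathcal D$ be the set of $C^\infty$ densities with compact support, and take the supremum (1.2) over $\mathcal D$. Any density $f\in H^2$ is an $H^2$ limit of densities $f_j\in\mathcal D$. Along a subsequence, Fatou's lemma gives

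$$R_{\rm new}(f)\le\liminf R_{\rm new}(f_j). \tag{2.2}$$

So $\Lambda$ is also the supremum over all densities in $H^2$. We shall use the standard fact that the Hessian of such a density vanishes almost everywhere on $\{f=0\}$ and on $\{\nabla f=0\}$.

**2.2. The estimator.** The estimating equations of Hjort and Jones at $x$ are

$$n^{-1}\sum_{i=1}^nK_h(X_i-x)\,v(X_i-x,\theta)=\int K_h(z)\,v(z,\theta)\,G(z,\theta)\,dz. \tag{2.3}$$

We allow any $\mathbb R^{d+1}$-valued weight $v$, smooth near $\{0\}\times\Theta$, for which the square matrix $[v(0,\theta),D_zv(0,\theta)]$ is nonsingular. This covers local likelihood ($v=\partial_\theta\log G$), local $L_2$ fitting ($v=\partial_\theta G$), and $v=(1,z)$.

These equations need not have a stable root where data are sparse, so the estimator must be specified with some care. With $Z_i=(X_i-x)/h$, define

$$\tilde p=\frac1{k_2nh}\sum_iK_h(X_i-x)Z_i,\qquad \varepsilon=h+\Bigl|n^{-1}\sum_iK_h(X_i-x)(Z_iZ_i^T-k_2I)\Bigr|,$$

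and let $\tilde\theta=(\tilde f(x),\tilde p)$.

**Lemma 1.** *For each compact $C\subset\Theta$ there are $L,\varepsilon_0>0$ with the following property. If $\tilde\theta\in C$ and $\varepsilon\le\varepsilon_0$, then (2.3) has a root $(\hat y,\hat p)$ nearest to $\tilde\theta$, and any such root satisfies*

$$\bigl|\hat y-\tilde f(x)+\tfrac12k_2h^2F(\tilde\theta)\bigr|\le Lh^2\varepsilon .$$

Apply the lemma to $C_j=[1/j,j]\times\{|p|\le j\}$, and choose positive $\varepsilon_j\le\varepsilon_0(C_j)$ with $L(C_j)\varepsilon_j\le j^{-m}$. These choices do not involve $f$. Call the fit at $x$ *stable* if $\tilde\theta\in C_j$ and $\varepsilon\le\varepsilon_j$ for some $j$.

A *version* of $\hat f$ is any estimator equal to $\hat y$ where the fit is stable, with ties between roots broken lexicographically. The *guarded version* equals $\tilde f$ at all other points.

**Proposition 1.** *Let $f\in H^2$ be a density and let $h=h_0n^{-1/(d+4)}$ with $h_0>0$. Every version satisfies*

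$$\liminf_{n\to\infty}n^{4/(d+4)}\,{\rm E}\!\int(\hat f-f)^2\ \ge\ h_0^{-d}\!\int K^2+\tfrac14k_2^2h_0^4R_{\rm new}(f). \tag{2.4}$$

*If $|F(y,p)|\le Cy^m$ for some constant $C$, then for the guarded version the limit exists and equality holds. The kernel estimator has the same limit with $R_{\rm trad}$ in place of $R_{\rm new}$.*

Both results are proved in Section 6.1. They show that a model which is not safe has larger limiting risk than the kernel estimator at some $f\in\mathcal D$. This holds for every $h_0$, every allowed weight and every treatment of unstable fits.

## 3. The form of a safe model

**3.1. The slope cannot be used.**

**Theorem 1.** *If a local model in dimension $d\ge2$ is safe, then $F(y,p)=-\psi(y)$, where $\psi$ is nondecreasing and $0\le\psi(y)\le Cy^m$ for some constant $C$. Consequently, no member of a safe model is a probability density of class $C^1(\mathbb R^d)$.*

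*Proof.* Safety means that for every $f\in\mathcal D$ the excess

$$\mathcal E(f)=R_{\rm new}(f)-R_{\rm trad}(f)=\int_{f>0}\{F(f,\nabla f)^2-2F(f,\nabla f)\Delta f\}$$

is finite and nonpositive. We test this on densities with fine ripples.

Fix $f\in\mathcal D$, a cube $U=x_0+[0,l]^d$ inside $\{f>0\}$, and $f_*\in\mathcal D$ supported in $\{f>0\}\setminus U$. Take $\omega\in C_c^\infty((0,1)^d)$ and extend it periodically. For $\eta=l/k$, with $k$ a positive integer, put

$$\omega_\eta(x)=\eta\,\omega((x-x_0)/\eta)\,1_U(x),\qquad f_\eta=f+\omega_\eta-\Bigl(\int\omega_\eta\Bigr)f_* .$$

Then $f_\eta\in\mathcal D$ for small $\eta$. The contribution to $\mathcal E(f_\eta)$ from outside $U$ has a finite limit that does not depend on $\omega$.

*Step 1: $F$ is harmonic in $p$.* Periodic averaging gives

$$\eta\,\mathcal E(f_\eta)\to-2\int_UW(f,\nabla f)\,dx,\qquad W(y,p)=\int_{[0,1]^d} F(y,p+\nabla\omega)\,\Delta\omega\,dz .$$

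The cube can be arbitrarily small, and $(f,\nabla f)(x_0)$ can be any point of $\Theta$. Hence $W\ge0$. Replacing $\omega(z)$ by $-\omega(\mathbf 1-z)$ changes the sign of $W$, so $W=0$ for every $\omega$.

The first variation of $W$ with respect to $\omega$ therefore vanishes. Write $S=D^2\omega$ and $H=D_p^2F$, with $F$ and its derivatives evaluated at $(y,p+\nabla\omega)$. We obtain

$$0=\Delta_zF-{\rm div}_z(\Delta\omega\,\nabla_pF)={\rm tr}(HS^2)-{\rm tr}(HS)\,{\rm tr}\,S .$$

At a chosen point we may arrange that $\nabla\omega=0$ and $S=e_1e_1^T+e_2e_2^T$, for any orthonormal pair $e_1,e_2$. This gives $e_1^THe_1+e_2^THe_2=0$. When $d=2$, it says that $F$ is harmonic in $p$. When $d\ge3$, applying it to the three pairs in an orthonormal triple gives $H=0$, so $F$ is affine in $p$.

*Step 2: $F=a(y)+\beta\cdot p$, with $\beta$ constant and $a'\le0$.* There is a smooth vector field $\Phi(y,p)$ whose Jacobian in $p$ has symmetric part $F\cdot I$. If $F=a(y)+\beta(y)\cdot p$, take

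$$\Phi=(a+\beta\cdot p)p-\tfrac12|p|^2\beta. \tag{3.1}$$

If $d=2$, write $\zeta=p_1+ip_2$ and $F=a(y)+{\rm Re}\sum_{k\ge1}\gamma_k(y)\zeta^k$, and take the entire function $\Phi=a\zeta+\sum_{k\ge1}\gamma_k\zeta^{k+1}/(k+1)$. In both cases

$${\rm div}\{\Phi(f,\nabla f)\}=F\,\Delta f+\Phi_y\cdot\nabla f .$$

Choose $f$ equal to the constant $y$ on $U$. Then $\Phi(f_\eta,\nabla f_\eta)$ is constant near the faces of $U$, and its divergence integrates to zero. So the contribution of $U$ to $\mathcal E(f_\eta)$ tends to $|U|\int_{[0,1]^d}\mathcal L(y,\nabla\omega)\,dz$, where

$$\mathcal L=F^2+2\Phi_y\cdot p .$$

It follows that $\int_{[0,1]^d}\mathcal L(y,\nabla\omega)\,dz\le C(y)$ for all $\omega$.

Let $\tau$ be a periodic sawtooth with slopes $2$ and $-1$. Cut off $k^{-1}\tau(k\,p\cdot z)$ in a boundary layer of width $1/k$, and smooth it on a much finer scale. The resulting functions have uniformly bounded gradients. These equal $2p$ and $-p$ on sets whose measures tend to $1/3$ and $2/3$. Hence

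$$\mathcal L(y,2p)+2\mathcal L(y,-p)\le3C(y)\qquad\text{for all }p. \tag{3.2}$$

When $d=2$, the mean of $\mathcal L$ over the circle $|p|=\rho$ is $a^2+\frac12\sum_k|\gamma_k|^2\rho^{2k}+2a'\rho^2$. Averaging (3.2) and letting $\rho\to\infty$ forces $\gamma_k=0$ for $k\ge2$. So $F$ is affine in $p$ in every dimension, and (3.1) gives

$$\mathcal L=(a+\beta\cdot p)^2+2a'|p|^2+(\beta'\cdot p)|p|^2 .$$

The cubic term in (3.2) is $6(\beta'\cdot p)|p|^2$, so $\beta'=0$. The quadratic term then gives $a'\le0$.

*Step 3: scaling.* Safety implies $\|F(f,\nabla f)\|_2\le2\|\Delta f\|_2$, with norms taken over $\{f>0\}$. Take an even $f\in\mathcal D$ that equals $y_0>0$ on a ball, and put $f_\sigma=\sigma^{-d}f(\cdot/\sigma)$. The even and odd parts of $F(f_\sigma,\nabla f_\sigma)$ are $a(f_\sigma)$ and $\beta\cdot\nabla f_\sigma$. Each has norm at most $2\sigma^{-d/2-2}\|\Delta f\|_2$.

The odd part has norm $\sigma^{-d/2-1}\|\beta\cdot\nabla f\|_2$, so letting $\sigma\to\infty$ gives $\beta=0$. Restricting the even part to the dilated ball gives $|a(\sigma^{-d}y_0)|\le C\sigma^{-d-2}$ for all $\sigma$. Thus $|a(y)|\le C'y^m$. Since $a'\le0$, the function $\psi=-a$ has the stated properties.

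*Step 4: members.* We first note that

$$\text{no smooth positive superharmonic function on }\mathbb R^d\text{ is integrable.} \tag{3.3}$$

Indeed, for its spherical mean $\bar g$, the function $r^{d-1}\bar g'(r)$ is nonincreasing from zero. Either $\bar g$ is constant, or $\bar g(r)\ge c\int_r^\infty s^{1-d}ds$ for some $c>0$ and all large $r$. Both alternatives exclude integrability.

Every member $g$ of a safe model is superharmonic on $\{g>0\}$. If $g$ is a probability density, (3.3) shows that it has a zero. Take an open ball in $\{g>0\}$ whose boundary touches the zero set. If $g$ is $C^1$, Hopf's boundary lemma gives a nonzero gradient at the point of contact. This is impossible at a minimum. ∎

**3.2. Two shapes of bandwidth.** Hjort and Jones allow a separate bandwidth in each direction. More generally, take the bandwidth matrix $h^2\Sigma$, where $\Sigma$ is positive definite with determinant one. Then $\Delta$ is replaced throughout by $\Delta_\Sigma={\rm tr}(\Sigma D^2)$. Call the model *$\Sigma$-safe* if the corresponding supremum (1.2) is at most one.

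**Theorem 2.** *Let $d\ge2$. If a local model is $\Sigma$-safe for two different such matrices, then for both of them its bias factor is $\Delta_\Sigma f$ at every density.*

*Proof.* The substitution $x=\Sigma^{1/2}x'$ preserves $\mathcal D$, maps local models to local models, and turns $\Delta_\Sigma$ into $\Delta$. By Theorem 1, all members satisfy $\Delta_{\Sigma_i}g=-\psi_i(g)$ for $i=1,2$ where they are positive. The two operators commute. Applying both to $G(\cdot,\theta)$ at the origin gives

$$\psi_1''(y)\,p^T\Sigma_2p-\psi_1'(y)\psi_2(y)=\psi_2''(y)\,p^T\Sigma_1p-\psi_2'(y)\psi_1(y)$$

for all $(y,p)$. The matrices are not proportional, so $\psi_1''=\psi_2''=0$. An affine function with $0\le\psi(y)\le Cy^m$ for all $y>0$ is zero. ∎

## 4. Location–scale families

**4.1. The classification.** Let $g$ be a continuous density, smooth on $\Omega=\{g>0\}$. Call its location–scale family $\sigma^{-d}g((\cdot-\mu)/\sigma)$ *regular* if

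$$T=-\nabla g/g^{1+1/d}$$

is a diffeomorphism from $\Omega$ onto $\mathbb R^d$. This says that level and slope determine $(\mu,\sigma)$ smoothly. To match $(y,p)$ at the origin, one solves $T(u)=-p/y^{1+1/d}$ and sets $\sigma=\{g(u)/y\}^{1/d}$ and $\mu=-\sigma u$. A regular family is thus a local model, with

$$F(y,p)=y^m\,\Delta g(u)/g(u)^m. \tag{4.1}$$

Let $\varphi$ solve the Lane–Emden equation

$$\varphi''+\frac{d-1}r\varphi'+\varphi^m=0,\qquad\varphi(0)=1,\quad\varphi'(0)=0, \tag{4.2}$$

up to its first zero $r_0$, and set $\varphi=0$ beyond it. Put $M=\int\varphi(|x|)\,dx$. The *polytrope* is the density $g_d(x)=\varphi(|x|)/M$. Where it is positive it satisfies $\Delta g_d=-c_dg_d^m$, with $c_d=M^{2/d}$. Finally, define

$$c_*=\inf_{f\in\mathcal D}\frac{m\int f^{m-1}|\nabla f|^2}{\int f^{2m}} .$$

**Theorem 3.** *Let $d\ge2$.*

*(a) A regular location–scale family is safe if and only if $\Delta g=-cg^m$ on $\Omega$ for a constant $c\in[0,2c_*]$.*

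*(b) The family generated by $g_d$ is regular and safe. It is the only regular safe family with a spherically symmetric generator.*

*(c) For this family, (1.3) holds at every density $f\in H^2$. At each such $f$ and for every $h_0$, the guarded estimator has strictly smaller limiting risk than the kernel estimator, in the sense of Proposition 1.*

There is no free constant to adjust, since unit mass determines $c_d$. Existence in (b) therefore rests on the inequality $c_d\le2c_*$ holding in every dimension. We prove it by placing $2\pi d$ between the two sides.

**4.2. The polytrope.**

**Lemma 2.** *The radius $r_0$ is finite, the family generated by $g_d$ is regular, and $c_d<2\pi d$.*

*Proof.* On $[0,r_0)$ put $\ell=-\log\varphi$. Since $r^{d-1}\varphi'(r)=-\int_0^rs^{d-1}\varphi^m\,ds$, we have $\ell'>0$ for $r>0$. Equation (4.2) becomes

$$P:=\ell''+(d-1)\ell'/r=(\ell')^2+e^{-2\ell/d}.$$

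Let $V=\ell''-\ell'/r$. Differentiating the two expressions for $P$ gives

$$V'+\frac drV=P'=\frac2d\,\ell'\{(d-1)V+(\ell')^2\}.$$

Therefore

$$\bigl(r^de^{-2(d-1)\ell/d}\,V\bigr)'=\frac2d\,r^de^{-2(d-1)\ell/d}(\ell')^3>0,$$

and $V>0$ for $r>0$. As $(\ell'/r)'=V/r$ and $\ell''(0)=1/d$, it follows that $\ell''>\ell'/r>1/d$. Hence

$$\varphi(r)<\exp\{-r^2/(2d)\}\qquad(r>0).$$

This gives $M<(2\pi d)^{d/2}$, that is, $c_d<2\pi d$. By (3.3) it also gives $r_0<\infty$.

The map $T$ is smooth and radial, with modulus proportional to $\ell'e^{\ell/d}$. This function has positive derivative on $[0,r_0)$ and runs from $0$ to $\infty$. So $T$ is a diffeomorphism. ∎

**4.3. An interpolation inequality.**

**Lemma 3.** *Every Lipschitz density with compact support in $\mathbb R^d$, $d\ge2$, satisfies*

$$m\int f^{m-1}|\nabla f|^2\ge\pi d\int f^{2m}.$$

*Proof.* Let $r=2d/(d+2)$. For $d\ge3$, the sharp Sobolev inequality of Aubin (1976) and Talenti (1976), with this exponent, states that $\|\nabla u\|_r^2\ge S_d\|u\|_2^2$, where

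$$S_d=\pi d^2\Bigl(\frac d{d-2}\Bigr)^{1-2/d}\Bigl\{\frac{\Gamma(d/2)}{\Gamma(d)}\Bigr\}^{2/d}.$$

For $d=2$ it holds with $S_2=4\pi$, and is the isoperimetric inequality.

Take $u=f^m$, so that $|\nabla u|=m(f^{1/d}|\nabla f|)f^{1/d}$. Since $\|f^{1/d}\|_d=1$, Hölder's inequality gives $\|\nabla u\|_r^2\le m^2\int f^{m-1}|\nabla f|^2$. It remains to check that $S_d\ge m\pi d$, which is an equality when $d=2$.

For $d\ge3$, the bound $(\log\Gamma)'(x)<\log x$ and Jensen's inequality give $\{\Gamma(d)/\Gamma(d/2)\}^{2/d}\le3d/4$. Thus

$$\frac{S_d}{m\pi d}\ge\frac43\cdot\frac d{d+2}\Bigl(\frac d{d-2}\Bigr)^{1-2/d}.$$

This is at least one for $d\ge6$, because $d/(d+2)\ge3/4$. For $d=3,4,5$ the last factor is $3^{1/3}$, $2^{1/2}$ and $(5/3)^{3/5}$. Each exceeds $5/4$, while $d/(d+2)\ge3/5$. ∎

**4.4. Proof of Theorem 3.** If the family is safe, Theorem 1 and (4.1) show that $\Delta g/g^m$ is a constant $-c\le0$. For any such family $F=-cy^m$, and integration by parts gives

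$$\mathcal E(f)=c\Bigl\{c\int f^{2m}-2m\int f^{m-1}|\nabla f|^2\Bigr\},\qquad f\in\mathcal D. \tag{4.3}$$

This proves (a).

Lemmas 2 and 3 give $c_d<2\pi d\le2c_*$, so the polytrope family is regular and safe. Conversely, let $g$ be spherically symmetric and generate a regular safe family. The unique zero of $T$ must be the origin. The set $\Omega$ is connected, so it is a ball or $\mathbb R^d$.

If $c=0$, then $g$ is radial and harmonic on $\Omega$, hence constant there, which contradicts regularity. So $c>0$. Uniqueness for the radial initial value problem gives $g(x)=g(0)\varphi(\kappa|x|)$ on $\Omega$, where $\kappa^2=cg(0)^{2/d}$. Since $g$ is continuous, $\Omega$ ends exactly at the first zero. This proves (b).

Lemma 3 and (4.3) give (1.3) on $\mathcal D$. It extends to $H^2$ by (2.2) and the embedding $H^2\subset L^{2m}$. Proposition 1 now gives (c). ∎

**4.5. The size of the gain.** Multiplying $\Delta g_d=-c_dg_d^m$ by $g_d^m$ and integrating gives $c_d\int g_d^{2m}=m\int g_d^{m-1}|\nabla g_d|^2$. By Lemmas 2 and 3, $\gamma=c_d/(\pi d)$ lies in $[1,2)$.

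For the standard normal density,

$$R_{\rm trad}=\frac{d(d+2)}{4(4\pi)^{d/2}},\qquad\int f^{2m}=\frac{m^{-d/2}}{4\pi^2(4\pi)^{d/2}},\qquad m\int f^{m-1}|\nabla f|^2=\pi dJ\int f^{2m},$$

where $J=\{(d+2)/(d+1)\}^{1+d/2}>\sqrt e$. Formula (4.3) applies to this density too, and $m^{1+d/2}\le4$. Hence

$$\frac{R_{\rm new}}{R_{\rm trad}}=1-\frac{\gamma(2J-\gamma)}{m^{1+d/2}}\le1-\frac{2\sqrt e-1}4<0.43 .$$

The ratio does not change with location or scale.

## 5. Special cases: the log-linear and normal models

Write $R_{\rm log}$ and $\Lambda_{\rm log}$ for the quantities belonging to the log-linear model. Write $R_{\rm nor}$ and $\Lambda_{\rm nor}$ for those of the running normal model $N_d(\mu,\sigma^2I)$, which is a regular family.

**Theorem 4.** *Let $d\ge2$.*

*(a) For $d=2,3,4$, we have $\Lambda_{\rm log}=\Lambda_{\rm nor}=4$.*

*(b) For $d\ge5$, we have $4<\Lambda_{\rm log}\le5$ and $\Lambda_{\rm log}\le\Lambda_{\rm nor}\le28/3$.*

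*(c) Every regular location–scale family for which $g\Delta g/|\nabla g|^2\to1$ as $|T|\to\infty$ has $\Lambda\ge\Lambda_{\rm log}$.*

*(d) The infimum of $R_{\rm log}/R_{\rm trad}$ over $\mathcal D$ is zero.*

The proof occupies the rest of this section.

**5.1. A sum of squares.** Let $f\in\mathcal D$ and $S=D^2f$. Where $\nabla f\ne0$, put $\nu=\nabla f/|\nabla f|$ and

$$q=\frac{|\nabla f|^2}f,\qquad A=\nu^TS\nu,\qquad B=\Delta f-A,\qquad Q=|S|^2-A^2-\frac{B^2}{d-1}.$$

Set these quantities to zero elsewhere. Here $|S|$ is the Frobenius norm, and $Q\ge0$ by the Cauchy–Schwarz inequality. Also, $q$ is bounded, because Taylor's formula and $f\ge0$ give $|\nabla f|^2\le2f\sup|S|$.

Suppose a vector field $Y$ is smooth on $\{f>0\}$, and that ${\rm div}\,Y$ and $Y\cdot\nabla f/f$ are bounded. Then $\int_{f>0}{\rm div}\,Y=0$. To see this, multiply $Y$ by a smooth cutoff $\chi(f/\eta)$. The extra term is bounded and is supported on $\{\eta\le f\le2\eta\}$, whose measure tends to zero.

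Apply this to $Y=q\nabla f$, and recall that $\int(\Delta f)^2=\int|S|^2$. We get

$$\int q(3A+B-q)=0,\qquad\int\Bigl(2AB+\frac{d-2}{d-1}B^2-Q\Bigr)=0. \tag{5.1}$$

Subtract $4/3$ times the first integrand and $4$ times the second from $4(A+B)^2-(A+B-q)^2$. With $X=q-3A+B$, the result is

$$4R_{\rm trad}-R_{\rm log}=\int\Bigl\{\frac13X^2+\frac{4(4-d)}{3(d-1)}B^2+4Q\Bigr\}. \tag{5.2}$$

Hence $\Lambda_{\rm log}\le4$ for $d\le4$. The same two identities give $5R_{\rm trad}-R_{\rm log}=\int|q\nu\nu^T-2S|^2$, so $\Lambda_{\rm log}\le5$ in all dimensions.

**5.2. Extreme densities for the log-linear model.** Normalising constants do not affect $R_{\rm log}/R_{\rm trad}$. Take

$$f=u_+^k,\qquad u(r)=1-r^{(d+2)/3},\qquad r=|x|,\qquad k>3/2 .$$

This function belongs to $H^2$, and $q\in L^2$. The flux of $q\nabla f$ through the sphere of radius $r$ tends to zero as $r\to0$ and as $r\to1$. So (5.1) and (5.2) remain valid.

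Radial symmetry gives $Q=0$. Since $3u''=(d-1)u'/r$, we find

$$X=k(3-2k)u^{k-2}(u')^2,\qquad B=(d-1)k\,u^{k-1}u'/r .$$

Let $k\downarrow3/2$. Then $\int X^2=O(2k-3)$, and $\int B^2$ has a finite positive limit. The term $k(k-1)u^{k-2}(u')^2$ in $\Delta f$ makes $R_{\rm trad}\to\infty$. By (5.2), $R_{\rm log}/R_{\rm trad}\to4$. For $d\ge5$ the right side of (5.2) is eventually negative, so the ratio exceeds 4. This proves the assertions about $\Lambda_{\rm log}$ in (a) and (b).

For (d), fix $\chi\in\mathcal D$, constant and positive near the origin. Take $f=\rho\chi$, where $\rho=(\eta^2+x_1^2+x_2^2)^{1/2}$. On $\{\chi>0\}$,

$$\Delta f-q=f\,\Delta\log f=2\eta^2\rho^{-3}\chi+\rho\,(\Delta\chi-|\nabla\chi|^2/\chi),$$

which stays bounded in $L^2$ as $\eta\to0$. But $\Delta\rho\ge1/\rho$, so $R_{\rm trad}\to\infty$.

**5.3. Families with light tails.** Put $\alpha=g\Delta g/|\nabla g|^2$. For $p\ne0$, (4.1) reads $F=\alpha(u)|p|^2/y$. Given $f\in\mathcal D$, let $f_N$ be the average of $N$ translates of $f$ with disjoint supports. Then

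$$\frac{R_{\rm new}(f_N)}{R_{\rm trad}(f_N)}\ge\frac1{R_{\rm trad}(f)}\int_{\nabla f\ne0}\{\Delta f-\alpha(u_N)q\}^2,\qquad T(u_N)=-N^{1/d}\frac{\nabla f}{f^{1+1/d}} .$$

Fatou's lemma proves (c). For the normal family $\alpha(u)=1-d/|u|^2$, so $\Lambda_{\rm nor}\ge\Lambda_{\rm log}$.

**5.4. The running normal.** We shall show that, for $f\in\mathcal D$,

$$R_{\rm nor}\le R_{\rm log}+\frac13\int X^2. \tag{5.3}$$

Together with (5.2), this gives $\Lambda_{\rm nor}\le4$ for $d\le4$. For $d\ge5$ it gives $\Lambda_{\rm nor}\le4+16/3$, since $\|B\|_2\le\|\Delta f\|_2+\|S\|_2=2\|\Delta f\|_2$. So (5.3) completes the proof of the theorem. All integrals below are over $\{f>0\}$.

For the normal density tangent to $f$ at $x$, put $s=|x-\mu|^2/(d\sigma^2)$ and $w=d\,f/\sigma^2$. Direct calculation gives

$$F=q-w,\qquad w=2\pi d\,f^me^s,\qquad q=sw .$$

The function $w$ is bounded, since $w\le2\pi de f^m$ if $s\le1$ and $w\le q$ otherwise. Differentiating $se^s=|\nabla f|^2/(2\pi d\,f^{1+m})$ gives

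$$\nabla f\cdot\nabla s=\frac s{1+s}\{2A-(1+m)q\},\qquad\nabla f\cdot\nabla w=w(mq+\nabla f\cdot\nabla s).$$

Define $\delta(s)=2s\int_0^1t^2e^{-3s(1-t)}dt$, which solves $s\delta'+(2+3s)\delta=2s$. With $\xi=e^{-s}$, we have

$$0\le\delta\le\tfrac23(1-\xi). \tag{5.4}$$

Indeed, $s^2e^{3s}\{\frac23(1-\xi)-\delta\}$ vanishes at zero and has derivative $\frac43se^{3s}(1-\xi-s\xi)\ge0$.

The equation for $\delta$ can be written $s(2-\delta-\delta')=2\delta(1+s)$. Therefore, almost everywhere,

$${\rm div}\{w(2-\delta)\nabla f\}=w\{2\Delta f+2mq-\delta X-(1+3m)\delta q\}.$$

By Section 5.1 this integrates to zero. Using it to eliminate $\int2w\Delta f$, we obtain

$$R_{\rm nor}-R_{\rm log}=\int\{2w(\Delta f-q)+w^2\}=\int w\delta X+\int w^2\{1-2(1+m)s+(1+3m)\delta s\}.$$

Now $w\delta X\le\frac13X^2+\frac34\delta^2w^2$. Moreover, Lemma 3 says precisely that $\int w^2(2ms\xi-\xi^2)\ge0$. Adding this last integral gives

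$$R_{\rm nor}-R_{\rm log}-\frac13\int X^2\le\int w^2\Bigl[\tfrac34\delta^2+\delta s+1-\xi^2-2s+ms\{3\delta-2(1-\xi)\}\Bigr].$$

By (5.4), the square bracket is at most $\frac13(4+2\xi)(1-\xi-s)$, which is nonpositive. This proves (5.3). ∎

## 6. Supplementing results and remarks

**6.1. Large-sample proofs.**

*Proof of Lemma 1.* Let $C'\subset\Theta$ be a compact neighbourhood of $C$. Multiplying (2.3) by a nonsingular matrix depending smoothly on $\theta$, we may assume that

$$v(z,\theta)=(1,z)+v_2(z,\theta)+O(|z|^3)$$

uniformly on $C'$, where $v_2$ is a vector of quadratic forms in $z$.

The term $(1,z)$ contributes $(\tilde f,k_2h^2\tilde p)$ to the left side of (2.3). It contributes $(y+\frac12k_2h^2F(\theta),k_2h^2p)+O(h^3)$ to the right side. The contributions of $v_2$ to the two sides differ by $O(h^2(\varepsilon+|y-\tilde f|))$. The remainder contributes $O(h^3)$, because $K$ is nonnegative with compact support and $\tilde f$ is bounded on $C$. Thus on $C'$ the equations take the form

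$$y=\tilde f-\tfrac12k_2h^2F(\theta)+O\bigl(h^2(\varepsilon+|y-\tilde f|)\bigr),\qquad p=\tilde p+O(\varepsilon+|y-\tilde f|), \tag{6.1}$$

with right sides continuous in $\theta$.

For a suitable $L_1$ and small $\varepsilon$, these right sides map the set $\{|y-\tilde f|\le h,\ |p-\tilde p|\le L_1\varepsilon\}$ into itself. Brouwer's theorem gives a root there. For small $\varepsilon$, a nearest root therefore exists and lies in $C'$. By (6.1), any root in $C'$ has $y-\tilde f=O(h^2)$ and $p-\tilde p=O(\varepsilon)$. Substituting these into the first equation proves the lemma. ∎

*Proof of Proposition 1.* Norms and convergence refer to the product of Lebesgue measure and the sampling distribution. Let $N=h^{-2}(\tilde f-{\rm E}\tilde f)$. Since $nh^{d+4}=h_0^{d+4}$ and $f\in H^2$,

$${\rm E}N(\cdot)^2\to h_0^{-d-4}\Bigl(\int K^2\Bigr)f\ \text{ in }L^1,\qquad h^{-2}({\rm E}\tilde f-f)\to\tfrac12k_2\Delta f\ \text{ in }L^2. \tag{6.2}$$

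These limits give the assertion for $\tilde f$. The fourth moment formula for independent sums gives

$$\int{\rm E}N^4\le3\int({\rm E}N^2)^2+O(h^{-8}n^{-3}h^{-3d})=O(1),$$

because $f\in L^2$. Thus $N$ is bounded in $L^2\cap L^4$. As $2<2m\le4$ and $f\in L^{2m}$, it follows that $\tilde f\to f$ in both $L^2$ and $L^{2m}$.

The mean of $\tilde p$ tends to $\nabla f$ in $L^2$, and its integrated variance is $O(n^{-1}h^{-d-2})=O(h^2)$. So $\tilde p\to\nabla f$ in $L^2$. In the same way, $\varepsilon-h\to0$ in $L^2$.

The set $U_j=\{x:(f,\nabla f)(x)\in C_j\}$ has finite measure. Let $I_n$ be the indicator that $\tilde\theta\in C_{j+1}$ and $\varepsilon\le\varepsilon_{j+1}$. On $U_j$ we have $I_n\to1$ in measure. By the fourth moment bound, $(1-I_n)N\to0$ in $L^2$ there. Lemma 1 and bounded convergence now give

$$I_nh^{-2}(\hat f-f)=N+\tfrac12k_2\{\Delta f-F(f,\nabla f)\}+o(1)\quad\text{in }L^2\text{ over }U_j .$$

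The second term on the right is nonrandom and ${\rm E}N=0$, so the cross term vanishes. Taking squared norms and letting $j\to\infty$ proves (2.4).

Now suppose that $|F|\le Cy^m$. By the choice of the $\varepsilon_j$, the guarded version satisfies $h^{-2}|\hat f-\tilde f|\le C'\tilde f^m$ everywhere. This bound converges in $L^2$ to $C'f^m$, which vanishes outside the union of the $U_j$. The generalised dominated convergence theorem gives

$$h^{-2}(\hat f-\tilde f)\to-\tfrac12k_2F(f,\nabla f)1_{\{f>0\}}\quad\text{in }L^2 .$$

Combining this with (6.2) gives the stated limit. ∎

**6.2. No uniform gain.** Every local model has $\Lambda\ge1$. To see this, take $f\in\mathcal D$ with $R_{\rm new}(f)<\infty$; if there is none, then $\Lambda=\infty$. For a nonzero ripple, the densities $f_\eta$ of Section 3.1 have $R_{\rm trad}$ of order $\eta^{-2}$, while $\mathcal E(f_\eta)=O(\eta^{-1})$. The polytrope thus attains the smallest possible value of $\Lambda$. Its strict gain at each density cannot be made a uniform proportional gain by any other local model.

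**6.3. The line is different.** For $d=1$, the model $(a+bt)_+^{3/2}$ has $F=p^2/(3y)$. The first identity in (5.1), with $B=0$, gives $\mathcal E(f)=-\frac19\int q^2$. This model is safe although it uses the slope, so the restriction $d\ge2$ in Theorem 1 is needed.

**6.4. Scope.** The risk statements concern a fixed density as $n\to\infty$. They are not finite-sample or uniform statements. The polytrope itself has a kink at the edge of its support, so it lies outside the class $H^2$ of target densities. In Theorem 4, the lower bounds transfer to the actual risk through (2.4), while the upper bounds concern $R_{\rm new}$ only. Models with more than $d+1$ parameters, such as the product normal, are not covered.

## 7. Conclusions

For translation invariant level-and-slope models in two or more dimensions, the neighbourhood of asymptotic improvement can contain every density in $H^2$. This is possible even when the model is a location–scale family of proper densities. The freedom to choose the model is then largely lost. Under spherical symmetry, a regular safe family must be the polytrope of index $1+2/d$, and its shape must follow that of the bandwidth matrix.

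No model in our class that contains a continuously differentiable density achieves this. For the running normal the possible loss is nevertheless bounded, as Hjort and Jones expected. In integrated squared bias it is a factor of exactly 4 in dimensions two to four, and at most $28/3$ beyond.

## References

Aubin, T. (1976). Problèmes isopérimétriques et espaces de Sobolev. *Journal of Differential Geometry* **11**, 573–598.

Ball, J.M., Currie, J.C. and Olver, P.J. (1981). Null Lagrangians, weak continuity, and variational problems of arbitrary order. *Journal of Functional Analysis* **41**, 135–174.

Chandrasekhar, S. (1939). *An Introduction to the Study of Stellar Structure.* University of Chicago Press.

Hall, P. and Tao, T. (2002). Relative efficiencies of kernel and local likelihood density estimators. *Journal of the Royal Statistical Society, Series B* **64**, 537–547.

Hjort, N.L. and Glad, I.K. (1995). Nonparametric density estimation with a parametric start. *Annals of Statistics* **23**, 882–904.

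Hjort, N.L. and Jones, M.C. (1996). Locally parametric nonparametric density estimation. *Annals of Statistics* **24**, 1619–1647. Also arXiv:2604.18657.

Jüngel, A. and Matthes, D. (2006). An algorithmic construction of entropies in higher-order nonlinear PDEs. *Nonlinearity* **19**, 633–659.

Loader, C.R. (1996). Local likelihood density estimation. *Annals of Statistics* **24**, 1602–1618.

Morrey, C.B. (1952). Quasi-convexity and the lower semicontinuity of multiple integrals. *Pacific Journal of Mathematics* **2**, 25–53.

Naito, K. (2004). Semiparametric density estimation by local $L_2$-fitting. *Annals of Statistics* **32**, 1162–1191.

Park, B.U., Kim, W.C. and Jones, M.C. (2002). On local likelihood density estimation. *Annals of Statistics* **30**, 1480–1495.

Stein, C.M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics* **9**, 1135–1151.

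Strähl, C., Ziegel, J.F. and Dümbgen, L. (2018). Local estimation of a multivariate density and its derivatives. arXiv:1812.09322.

Talenti, G. (1976). Best constant in Sobolev inequality. *Annali di Matematica Pura ed Applicata* **110**, 353–372.
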